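# The Radius Transfers: Finite-Sample Equilibria of Hyperbolic Spreading

Claude

*Autonomous unpublished manuscript*

## Abstract

A spreading regularizer in hyperbolic space must be confined if it is to have an equilibrium. For the nearest-neighbor objective CurvSpread, a minimizer is known to exist exactly when the confinement coefficient exceeds the volume-growth rate, but the minimum value and the location of the minimizers were left open. We determine the minimum up to an error that vanishes polynomially in the sample size $N$, uniformly over all supercritical coefficients. It equals the population free energy, a constant, and a finite-sample term that diverges at the threshold. With the same uniformity, rescaled minimizers converge to the intrinsic Gibbs law in Wasserstein distance, also under alignment and a moving centroid. Near the threshold, the $k$-neighbor objective places exactly $k$ points at a fixed reference point. Finally, we prove that the radial law of the minimizers approximates the population radial law for all $N$ outside a bounded number of intervals $[n,2n)$, with a bound independent of the dimension.

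## 1 Introduction

Self-supervised objectives need a term that keeps representations apart. In hyperbolic space such a term pushes points toward infinity, so it has to be opposed by confinement. CurvSpread (Anonymous, 2026) combines the nearest-neighbor entropy of Kozachenko & Leonenko (1987), the Jacobian of the exponential map, and a linear radial penalty with coefficient $\beta$. The main theorem of that paper, its Proposition 3, says that the objective has a minimizer exactly when $\beta$ exceeds the volume-growth rate $h$. The population free energy has the same threshold.

That theorem does not say what the regularizer selects. Its lower bound tends to $-\infty$ with the sample size. Its authors leave open whether minimizers approach the population law, what radius they have, and whether they use all $d$ dimensions.

The closest general theory is that of Hardin et al. (2020; 2022), who find the limiting distribution for nearest-neighbor Riesz energies with a positive exponent. Their domain is compact, and their dimension and external field are fixed. Here the interaction is logarithmic, the domain is unbounded, and the equilibrium degenerates as $\beta\downarrow h$. Moreover, representation learning works with $N$ far below $2^d$, where a fixed-dimension limit gives no information. We obtain the following results.

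- **The minimum and the mean-field limit.** We replace the known lower bound by one that is sharp as $N\to\infty$, uniformly in $\beta>h$. It includes a Wasserstein stability term, which gives convergence to the Gibbs law and excludes dimensional collapse for large $N$ (Theorem 1).
- **Condensation at the threshold.** When $(\beta-h)N$ is small, exactly $k$ points lie at the reference point. We also locate the next point and the outermost one (Theorem 2).
- **A dimension-free radius.** The mean radius of every local minimizer exceeds the population mode (Proposition 1). In high dimension, global minimizers concentrate at that mode, without exponentially many samples (Theorem 3).

## 2 Hyperbolic Space and the Spreading Objective

Let $d\ge2$ and $1\le k<N$. We work at curvature $-1$ and write
$$h=d-1,\qquad a=\beta-h,\qquad \chi=\beta/h,\qquad V(r)=\beta r-h\log\frac{\sinh r}{r}.$$
Curvature $-\kappa$ reduces to this case by multiplying lengths by $\sqrt\kappa$ and dividing $\beta$ by $\sqrt\kappa$.

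**The population law.** For $a>0$, the law proportional to $e^{-\beta\,\mathrm{dist}(c,z)}\,\mathrm{dvol}(z)$ has, in tangent coordinates at $c$, the density
$$q(y)=Z_\beta^{-1}e^{-V(|y|)},\qquad y\in\mathbb R^d .$$
Its free energy is $-\log Z_\beta$ and its radial mode is $r^\star=\operatorname{arccoth}\chi$.

**The finite-sample functional.** For $Y\in(\mathbb R^d)^N$, order the radii $r_i=|y_i|$ so that $r_1\le\dots\le r_N$. Let $\epsilon_i$ be the distance from $y_i$ to its $k$-th nearest neighbor. Bars denote averages over $i$, and $\mu_Y$ is the empirical measure. The functional is
$$\mathcal L_\beta(Y)=-C+\frac1N\sum_i\big[V(r_i)-d\log(\epsilon_i+\epsilon_{\rm num})\big],\qquad C=\psi(N)-\psi(k)+\log v_d .$$
Here $\psi$ is the digamma function, $v_d$ is the volume of the unit ball, and $\epsilon_{\rm num}\ge0$ is a numerical clamp.

**The two-view objective.** For two families of $N$ hyperbolic points and $\eta>0$, let
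$$\Phi_\beta=\mathcal L_{\rm align}+\frac\eta2\sum_{v=1}^2\mathcal L_\beta(Y^{(v)}),\qquad \mathcal L_{\rm align}=\frac1N\sum_i\mathrm{dist}(z_i^{(1)},z_i^{(2)})^2 .$$
The $Y^{(v)}$ are tangent coordinates at the Lorentz centroid, which is the normalized sum of all $2N$ points in the hyperboloid model. Call $Y$ *balanced* if $\sum_i(\sinh r_i/r_i)\,y_i=0$. Two identical views obtained from a balanced $Y$ have their centroid at the origin, so
$$\min\Phi_\beta\le\eta\,\mathcal L_\beta(Y)\qquad\text{for every balanced }Y.\tag{1}$$

**The known threshold.** By Proposition 3 of Anonymous (2026), both objectives are unbounded below if $a\le0$. If $a>0$, both attain their minima, and $\mathcal L_\beta$ and $\Phi_\beta/\eta$ are at least
$$B_\beta=-C+d-d\log(2dN/a)-a\epsilon_{\rm num}/N .$$
We use only the attainment of the minima.

**Constants.** The letter $K$ denotes positive constants depending only on $(d,k)$, as do the constants in $O(\cdot)$ and $\asymp$. The letter $M$ denotes positive constants depending only on $(\chi,k)$. Both may change from line to line. All proofs are in Appendix C.

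## 3 The Finite-Sample Equilibrium

We begin with an exact identity. Put $b(r)=2r/(e^{2r}-1)$, with $b(0)=1$.

**Proposition 1** (Mean radius)**.** *Let $\epsilon_{\rm num}=0$. Every local minimizer of $\mathcal L_\beta$ with finite value satisfies*
$$a\bar r=1+\frac hN\sum_i b(r_i).\tag{2}$$
*If $a>0$, it follows that $\max\{r^\star,1/a\}<\bar r\le d/a$. If $a\le0$, there is no such local minimizer, and every minimizer under a constraint $r_N\le R$ has $r_N=R$.*

The main result gives the minimum value and the limiting distribution. Let $W_1$ be the Wasserstein distance on $\mathbb R^d$. We multiply it by $a$, since $1/a$ is the length scale of $q$ at fixed $d$.

**Theorem 1** (Sharp minimum and uniform mean-field limit)**.** *There is a constant $\gamma=\gamma(d,k)$ with the following property. Let $N>k$, $a>0$ and $N^2\epsilon_{\rm num}^d\le Z_\beta$. Put*
$$\mathcal S=-\log Z_\beta-\gamma-\frac{k(d-1)}N\log\Big(1+\frac1a\Big),\qquad \tau=N^{-1/(8d)} .$$

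*(i) For every configuration $Y$, with $W=aW_1(\mu_Y,q)$,*
$$\mathcal L_\beta(Y)\ \ge\ \mathcal S+K^{-1}\min\{W,W^2\}-K\tau .$$

*(ii) $|\min\mathcal L_\beta-\mathcal S|\le K\tau$, and every minimizer has $W\le K\sqrt\tau$.*

*(iii) If $N\ge k+2$, then $|\eta^{-1}\min\Phi_\beta-\mathcal S|\le K\tau$. At every minimizer of $\Phi_\beta$, both views have $W\le K\sqrt\tau$, and $\mathcal L_{\rm align}\le K\eta\tau$.*

**Comparison with the known bound.** For $\epsilon_{\rm num}=0$, the estimate (5) below gives
$$\min\mathcal L_\beta-B_\beta=(d+1)\log N+\Big(1-\frac kN\Big)(d-1)\log\Big(1+\frac1a\Big)+O(1).$$
Thus the minimum converges as $N\to\infty$, although $B_\beta$ diverges. As $a\downarrow0$, the minimum is $-(1+k(d-1)/N)\log(1/a)+O(1)$. The coefficient of $-\log(1/a)$ is $d$ in $B_\beta$ and $1$ in the population free energy.

**No dimensional collapse.** Under $q$, the mean distance to any affine hyperplane is at least $1/(Ka)$, by (5). Distance to a hyperplane is 1-Lipschitz. Hence, for $N\ge K$ and every $\beta>h$, minimizers satisfy the same bound with a larger constant. In particular, they have full rank.

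**The clamp.** Some restriction on $\epsilon_{\rm num}$ is necessary. At a fixed positive clamp, putting every point at the origin gives the value $-C-d\log\epsilon_{\rm num}$, which tends to $-\infty$ with $N$.

## 4 The Near-Critical Regime

The last term of $\mathcal S$ has no population counterpart. It arises because $k$ points can share the bottom of the potential without any $k$-th neighbor distance becoming small. Near the threshold, minimizers do exactly this.

**Theorem 2** (Separation, extreme radii and condensation)**.** *Let $\epsilon_{\rm num}=0$, $N\ge k+2$ and $a>0$, and let $Y$ minimize $\mathcal L_\beta$.*

*(i) $Nq(y_i)\epsilon_i^d\ge1/K$ for every $i$, and $|ar_N-\log N|\le K\log\log(3N)$.*

*(ii) If $a\le1$, then $r_{k+1}\asymp\max\{(aN)^{-1},(aN)^{-1/d}\}$.*

*(iii) If $aN\le1/K$, then $y_1=\dots=y_k=0\ne y_{k+1}$, and*
$$0<a\bar r-1-\frac{k(d-1)}N\le(d-1)\,e^{-1/(KaN)} .$$

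**The critical window.** By (ii), the $(k+1)$-st point leaves every bounded region exactly when $aN\to0$. The window in which the central cluster separates from the remaining points therefore has width of order $1/N$.

## 5 The Radius in High Dimension

Theorem 1 becomes informative only when $N$ is at least exponential in $d$. The radial law can be controlled much earlier. Fix $k$ and $\chi>1$, and take $\beta=\chi(d-1)$ and $\epsilon_{\rm num}=0$. Call $Y$ *optimal* if it minimizes $\mathcal L_\beta$, or is one view of a minimizer of $\Phi_\beta$ for some $\eta>0$. Define
$$R_{N,d}=\sup_{Y\text{ optimal}}\ \frac1N\sum_i|r_i-r^\star| .$$

**Theorem 3** (Dimension-free transfer of the radius)**.** *The following hold for every $d\ge2$.*

*(i) For $N\ge2k+2$,*
$$R_{N,d}^2\le M\min\Big\{N^{-1/2}+\sqrt{\tfrac{\log N}d},\ \ d^{-1/4}+N^{-1/(3d)}\Big\}.$$

*(ii) If $N_1\ge2k+2$ and $N_{j+1}\ge2N_j$, then*
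$$\sum_{j=1}^JR_{N_j,d}^2\le M\Big(1+\frac{\log N_J}d\Big).$$

*(iii) For each $\xi>0$ there is a number $A=A(\chi,k,\xi)$, independent of $d$, with the following property. For all $N>k$ outside a union of at most $A$ intervals $[n,2n)$, the empirical radial law of every optimal configuration is within $W_1$-distance $\xi$ of the radial law of $q$.*

**Scope of Theorem 3.** By (i), optimal configurations concentrate at $r^\star$ whenever $N,d\to\infty$ and $(\log N)/d$ tends to $0$ or to $\infty$. Parts (ii) and (iii) also cover the intermediate regime. It contains a number of doublings of $N$ proportional to $d$, and only boundedly many of them can be exceptional.

The proof compares sample sizes. If the radii are spread out, one half of the configuration can be rescaled into an unusually good configuration with $N/2$ points. The squared radial spread is therefore bounded by the cost of doubling the sample, divided by $d$, and these costs telescope.

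## 6 Conclusion

The finite-sample objective inherits its equilibrium from the population law, along with its threshold. At fixed dimension, minimizers approach the Gibbs law uniformly up to criticality, and the divergent correction to the minimum comes from $k$ points. In high dimension, the population radius emerges at sample sizes that need not grow with $d$. It remains open whether the exceptional sizes in Theorem 3 occur in the regime where $\log N$ is proportional to $d$.

## A Related Work

**Nearest-neighbor energies.** Hardin et al. (2020; 2022) prove first-order asymptotics and $\Gamma$-convergence for short-range energies on compact sets. Our reduction to cubes follows their strategy. The idea of proving separation by relocating one point is taken from Theorem 1.3 of the second paper. Carrillo et al. (2016) discretize entropy by disjoint nearest-neighbor balls and prove convergence in one dimension. These results do not treat a degenerating field, a centroid constraint or growing dimension.

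**Radial concentration.** Yokota (2026) studies shells of radial probability measures in high-dimensional hyperbolic space. Theorem 3 concerns deterministic optimizers, whose points are not samples from such a measure.

**Classical tools.** Optimizing over the number of points in a cube is the grand-canonical method (Ruelle, 1969). Lemma 1(d) is the cone argument of Stone (1977). The passage from exponential moments to $W_1$ follows Bobkov & Götze (1999). Lemma 5(a) combines the argument of Rankin (1955) with the usual greedy spherical code. Anonymous (2026) studies dilations asymptotically, and Proposition 1 is the exact stationarity condition along them.

## B Limitations and Scope of the Theory

All results concern the objective as a function of the embeddings, at fixed curvature. They say nothing about an encoder or its training. Theorem 2 uses a fixed reference point, and Theorems 2 and 3 use a zero clamp.

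The constant $\gamma$ is defined by a variational problem that we do not solve. The error exponents are not claimed to be optimal, and $K$ can grow rapidly with $d$.

## C Proofs and Derivations

### C.1 Elementary facts and proof of Proposition 1

Write $V(r)=ar+hw(r)$, where $w(r)=\log(r+r\coth r)$. The function $b(r)=r\coth r-r$ is decreasing, and $r\coth r$ is increasing and convex. Hence $-1\le b'\le0$. Also $0<b(r)\le e^{-r}$ and $rw'=1-b$. It follows that
$$\log(1+r)\le w(r)\le\log(1+2r),\qquad a\le V'(r)\le\min\{\beta,\,a+h/r\}.\tag{3}$$
The function
$$G(r)=rV'(r)-d=ar-1-hb(r)=r(\beta-h\coth r)-1$$
is concave, with $a\le G'\le\beta$. For $a>0$ it has a unique zero $\hat r$. Since $G(r^\star)=-1$,
$$0<\hat r-r^\star\le1/a .\tag{4}$$

*Proof of Proposition 1.* The derivative of $\mathcal L_\beta(e^\theta Y)$ at $\theta=0$ is $N^{-1}\sum_iG(r_i)$. Its vanishing is (2). For $a>0$ this gives $1<a\bar r\le d$, and concavity gives $G(\bar r)\ge0$, so $\bar r\ge\hat r>r^\star$. For $a\le0$ the derivative is at most $-1$, so a small dilation always lowers the value. ∎

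Deleting points never decreases the spacings of those that remain. We set $\epsilon_i=\infty$ in configurations with at most $k$ points.

**Lemma 1** (Packing)**.** *Consider a configuration with more than $k$ points.*

*(a) No point lies in more than $k$ of the open balls $B(y_i,\epsilon_i/2)$.*

*(b) $\epsilon_i\le r_i+r_{k+1}$. In particular, $\epsilon_i\le2r_i$ for $i>k$.*

*(c) For nonincreasing $g\ge0$,*
$$\sum_{i>k}g(r_i)\epsilon_i^d\le\frac{k4^d}{v_d}\int g(|y|)\,dy .$$

*(d) For every $x$, at most $k5^d$ indices satisfy $|x-y_i|<\epsilon_i$.*

*Proof.* (a) If $k+1$ balls share a point, the center $y_i$ of the largest has $k$ other points at distance less than $\epsilon_i$. This is impossible.

(b) At least $k$ of the indices $1,\dots,k+1$ differ from $i$.

(c) Terms with $\epsilon_i=0$ are omitted. By (b), the ball of radius $\epsilon_i/4$ centered at $(1-\epsilon_i/(4r_i))y_i$ lies in $B(y_i,\epsilon_i/2)\cap B(0,r_i)$. On it $g(|y|)\ge g(r_i)$. Integrate over these balls and use (a).

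(d) A $1/2$-net of the unit sphere splits the directions from $x$ into at most $5^d$ classes, each of angular diameter at most $\pi/3$. Suppose one class contains $k+1$ of the counted points, and let $y_i$ be the farthest of them from $x$. The other $k$ are within $|x-y_i|<\epsilon_i$ of $y_i$, which is impossible. ∎

### C.2 The constant on a cube

For a finite configuration in an open cube $Q$, put $\tilde\epsilon_i=\min\{\epsilon_i,\mathrm{dist}(x_i,\partial Q)\}$. Let $D(L)$ be the supremum of $\sum_i\log\tilde\epsilon_i^{\,d}$ over configurations of any size, possibly empty, in $(0,L)^d$.

The balls $B(x_i,\tilde\epsilon_i/2)$ lie in the cube and overlap at most $k$ times, so $\sum_i\tilde\epsilon_i^{\,d}\le KL^d$. A single central point shows that $D(L)>0$ for $L>2$. We may therefore define
$$P=\sup_{L>0}\frac{D(L)}{L^d}\in(0,\infty),\qquad\sigma=1+\log P,\qquad\gamma=\sigma+\log v_d-\psi(k).$$

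**Lemma 2** (Cube estimates)**.** *Let $L\ge1$.*

*(a) $D(L)\ge PL^d-KL^{d-1}$.*

*(b) Every configuration in $[0,L]^d$ satisfies $\sum_id\log\min\{\epsilon_i,L\}\le PL^d+KL^{d-1}$.*

*(c) For each $n\ge K$, some $n$-point configuration in $(0,1)^d$ satisfies*
$$\frac1n\sum_i\log(n\tilde\epsilon_i^{\,d})\ge\sigma-Kn^{-1/(2d)} .$$

*Proof.* (a) Juxtaposing cubes gives $D(mL)\ge m^dD(L)$ for integers $m\ge1$. So for each $\zeta>0$ there are arbitrarily large $L'$ and configurations in $(0,L')^d$ with value at least $(P-\zeta)L'^d$. Delete the points with $\tilde\epsilon_i<1$. The value does not decrease, and now $\sum_i\tilde\epsilon_i\le\sum_i\tilde\epsilon_i^{\,d}\le KL'^d$.

Overlay a uniformly shifted grid of mesh $L$. The distance $u_i$ from $x_i$ to its walls satisfies $\Pr(u_i<u)\le2du/L$. Hence
$$\mathbb E\log_+(\tilde\epsilon_i/u_i)=\int_0^{\tilde\epsilon_i}\Pr(u_i<u)\frac{du}u\le\frac{2d\tilde\epsilon_i}L .$$
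The truncated spacing of $x_i$ within its own cell is at least $\min\{\tilde\epsilon_i,u_i\}$. At most $(L'/L+2)^d$ cells are occupied, so
$$(L'/L+2)^dD(L)\ge(P-\zeta-K/L)L'^d .$$
Let $L'\to\infty$ and then $\zeta\to0$.

(b) Let $u_i\ge1$ be the distance from $x_i$ to the boundary of $(-1,L+1)^d$. The sum is at most
$$D(L+2)+d\int_1^L\#\{i:u_i\le u<\epsilon_i\}\,\frac{du}u .$$
The balls of radius $u/2$ about the counted points overlap at most $k$ times. They lie in a boundary layer of volume at most $KuL^{d-1}$. The count is thus at most $K(L/u)^{d-1}$, and the integral is at most $KL^{d-1}$ because $d\ge2$.

(c) By (a), choose a configuration in $(0,L)^d$ with value $\Sigma\ge PL^d(1-K/L)$, and let $n'$ be its size. Dilating by $e^{\theta/d}$ gives $\Sigma+\theta n'\le Pe^\theta L^d$ for all real $\theta$. Taking $\theta=\pm L^{-1/2}$ yields
$$|n'/(PL^d)-1|\le K_1L^{-1/2},$$
with $K_1=K_1(d,k)$.

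Choose $L\asymp n^{1/d}$ so that $PL^d(1-K_1L^{-1/2})=n$. Then $n'\ge n$ and $\Sigma/n'\ge1-KL^{-1/2}$. Keep the $n$ points with the largest $\tilde\epsilon_i$, and shrink the cube to unit size. The required average is at least $\Sigma/n'+\log(n/L^d)\ge\sigma-KL^{-1/2}$. ∎

### C.3 Proof of Theorem 1: sharp minimum and uniform mean-field limit

**Rescaling.** Put $x_i=ay_i$, $s_i=ar_i$ and $\nu=a\epsilon_{\rm num}$. In this subsection, $\epsilon_i$ denotes the spacings of $X=aY$. The rescaled law has density $p(x)=a^{-d}q(x/a)$, which we also write as a function of $s=|x|$. Put $\Lambda=h\log(1+1/a)$. By (3),
$$p(s)\asymp e^{-s}\Big(\frac{1+a}{s+a}\Big)^h,\qquad 1\le-(\log p)'(s)\le1+\frac hs,\qquad\log p(0)=\Lambda+O(1).\tag{5}$$
The normalization in the first estimate is uniform in $a$. Indeed, $(1+a)/(s+a)$ lies between $1$ and $1/s$, and $|x|^{-h}$ is locally integrable.

Define the scores
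$$t_i=\log\big(Np(s_i)(\epsilon_i+\nu)^d\big).$$
Since $\log N-\psi(N)=O(1/N)$, substitution gives
$$\mathcal L_\beta(Y)-\mathcal S=\sigma+k\Lambda/N-\bar t+O(1/N).\tag{6}$$

**Lemma 3** (Weighted packing)**.** *Let $\phi$ be $\frac12$-Lipschitz with $|\phi(0)|\le K$, and put $f=e^\phi p$. For every $N$-point configuration and every $I\subset\{k+1,\dots,N\}$,*
$$\sum_{i\in I}\log\big(Nf(x_i)\epsilon_i^d\big)\le PN\int f+KN\tau .$$

*Proof.* By (5),
$$K^{-1}e^{-2|x|}\le f(x)\le Ke^{-|x|/2}(1+|x|^{-h}).$$
In particular $\int f\le K$. The inequality $\log u\le u$ and Lemma 1(c) bound the sum by $KN$. This settles bounded $N$, so assume $N$ is large in terms of $(d,k)$.

Put $T=4\log(1/\tau)$. Call a cube of the grid $\tau^2\mathbb Z^d$ *good* if it lies in $\{\tau\le|x|\le T\}$. The good cubes cover $\{2\tau\le|x|\le T-1\}$. On each of them,
$$\operatorname{osc}\log f\le K\tau,\qquad Nf\tau^{2d}\ge K^{-1}\tau^{8-6d}\ge K^{-1}\tau^{-2d}.\tag{7}$$

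Assign each point of $I$ that lies in a good cube to one such cube $Q$. Rescale $Q$ by $(N\sup_Qf)^{1/d}$ and apply Lemma 2(b) to its assigned points. With (7), this gives
$$\sum_{i\text{ assigned to }Q}\log\big(Nf(x_i)\min\{\epsilon_i,\tau^2\}^d\big)\le(P+K\tau)N\int_Qf .$$
By Lemma 1(a), at most $K(T/\tau^2)^d$ assigned points in total have $\epsilon_i>\tau^2$. Each has $\epsilon_i\le2T$. Removing the truncation therefore adds at most $K\tau^{-3d}\le KN\tau$.

For the remaining points, use $\log u\le u$ and Lemma 1(c). On $|x|\le2\tau$, majorize $f$ by $g(s)=Ks^{-h}\mathbf 1_{s\le2\tau}$. On $|x|\ge T-1$, majorize it by $g(s)=K\tau e^{-s/4}$. Both majorants have integral at most $K\tau$, so these points contribute at most $KN\tau$. ∎

*Proof of Theorem 1. (i)* We may assume that $\mathcal L_\beta(Y)$ is finite. Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and let $0\le\lambda\le1/(8k)$. Put
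$$\theta=\frac1{4(N-k)},\qquad c=\log\Big(P\int e^{\lambda\varphi}p\Big),\qquad\phi=\lambda\varphi+\theta|x|-c .$$
Then $\phi$ is $\frac12$-Lipschitz. By (5), $|c|\le K$, and $f=e^\phi p$ satisfies $P\int f\le1+K/N$ and $f\le Kp(0)$.

The hypothesis on the clamp reads $p(0)\nu^d\le N^{-2}$, which also implies $\nu\le K$. Apply Lemma 3 to $I=\{i>k:\epsilon_i>\nu/\tau\}$. On $I$, the clamp adds at most $d\tau$ to each term. For any other $i>k$,
$$t_i+\phi(x_i)\le Nf(x_i)(2\nu/\tau)^d\le KN^{-7/8}\le K\tau .$$
Consequently,
$$\sum_{i>k}\big(t_i+\lambda\varphi(x_i)+\theta s_i\big)\le N(1+c)+KN\tau .$$

For $i\le k$ we have $p(s_i)\le p(0)$, $\epsilon_i\le2s_{k+1}$ and $\varphi(x_i)\le s_{k+1}$. Since $kd\log(2s+\nu)\le K+s/8$ for $s>0$,
$$\sum_{i\le k}\big(t_i+\lambda\varphi(x_i)\big)\le k\Lambda+K\log N+\frac{s_{k+1}}4\le k\Lambda+K\log N+\theta\sum_{i>k}s_i .$$
Adding the two estimates and using (6) gives
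$$\mathcal L_\beta(Y)-\mathcal S\ge\lambda\int\varphi\,d\mu_X-\log\int e^{\lambda\varphi}p-K\tau .$$

By (5) and Taylor's formula, the logarithm is at most $\lambda\int\varphi p+K_2\lambda^2$, with $K_2=K_2(d,k)$. Take the supremum over $\varphi$. By Kantorovich duality, the resulting lower bound is $\lambda W-K_2\lambda^2-K\tau$. The choice $\lambda=\min\{W,1\}/(2K_2+8k)$ proves (i).

*(ii) and (iii).* We construct a configuration with
$$\bar t\ge\sigma+k\Lambda/N-K\tau\tag{8}$$
that is balanced when $N\ge k+2$. A clamp only increases the scores, so take $\nu=0$.

For bounded $N$, put $k$ points at the origin and space the other $N-k$ equally on a unit circle about it. All spacings are at least $1/K$, so (8) follows from (5).

For large $N$, let $N'$ be the even number among $N-k$ and $N-k-3$. The good cubes come in pairs $\pm Q$ and have total $p$-mass $1-O(\tau)$. By rounding, and by (7) with $f=p$, there are integers $n_Q=n_{-Q}$ such that
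$$\sum_Qn_Q=N',\qquad n_Q=(1+O(\tau))N\int_Qp\ge K^{-1}\tau^{-2d}.$$
Fill one cube of each pair with a scaled configuration from Lemma 2(c), and fill the other with its negative. The true spacings are at least the truncated ones. By (7), the average score in each cube is at least $\sigma-K\tau$.

Add $k$ points at the origin. If three points remain, space them equally on a circle of radius $\tau/2$ about the origin. All added points lie outside the good cubes and have spacing at least $\tau/2$. Each point at the origin therefore scores at least $\Lambda-K$, and each other added point at least $-K$. This proves (8).

Both constructions are balanced at every scale when $N\ge k+2$. By (6), they have $\mathcal L_\beta\le\mathcal S+K\tau$, which together with (i) proves (ii). By (1), $\min\Phi_\beta\le\eta(\mathcal S+K\tau)$. Applying (i) to each view and using $\mathcal L_{\rm align}\ge0$ proves (iii). ∎

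### C.4 Proof of Theorem 2: separation, extreme radii and condensation

Keep the rescaled notation, with $\nu=0$. The configuration $X$ maximizes $\sum_it_i$. Proposition 1 gives $\bar s\le d$, hence $s_{k+2}\le(k+2)d$. Lemma 1(c) gives $\sum_{i>k}e^{t_i}\le KN$, so some index $i_0$ has $t_{i_0}\le K$.

**Relocating one point.** Delete $x_i$, and let $\epsilon_j'\ge\epsilon_j$ be the resulting spacings. Let $\rho_m(x)$ be the distance from $x$ to the $m$-th nearest remaining point. Now insert a point at a location $x$ with $\rho_1(x)>0$.

The spacing of $x_j$ becomes at least $\min\{\epsilon_j',|x-x_j|\}$. By Lemma 1(d), at most $k5^d$ spacings decrease. Since $\epsilon_j'\le|x-x_j|+\rho_{k+1}(x)$, each decreases by a factor of at most $2\rho_{k+1}(x)/\rho_1(x)$. Maximality therefore implies
$$t_i\ge\log\big(Np(|x|)\rho_1(x)^d\big)-K\log\frac{2\rho_{k+1}(x)}{\rho_1(x)} .\tag{9}$$

Given any $x_0$, put $u=\rho_{k+1}(x_0)$, which is positive because no $k+1$ points coincide. At most $k$ remaining points lie in the open ball $B(x_0,u)$. By volume, some $x\in B(x_0,u/2)$ is at distance at least $u/(4k)$ from all of them. Then $\rho_1(x)\ge u/(4k)$ and $\rho_{k+1}(x)\le3u/2$, so (9) gives
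$$t_i\ge\log\big(Np(|x_0|+u)u^d\big)-K .\tag{10}$$

*(i)* By volume, the unit ball contains a point $x_0$ with $\rho_1(x_0)\ge N^{-1/d}$. For this point, $N^{-1/d}\le u\le1+s_{k+2}\le K$. Hence (10) gives $t_i\ge-K$ for every $i$, which is the separation bound.

If $s_N\ge1$, then
$$-K\le t_N\le\log N-s_N+d\log(2s_N)+K .$$
Thus $s_N\le\log N+K\log\log(3N)$ in all cases. Conversely, apply (9) with $i=i_0$ and $|x|=s_N+1$. Here $\rho_1\ge1$ and $\rho_{k+1}\le2s_N+1$, so (5) gives
$$K\ge\log N-s_N-K\log(2+s_N).$$
With the upper bound on $s_N$, this proves the matching lower bound.

*(ii)* Put $s=s_{k+1}$. By (i) and Lemma 1(b), $Np(s)s^d\ge1/K$. Apply (10) with $i=i_0$ and $x_0=0$. Then $s\le u\le K$ and $Np(u)u^d\le K$.

By (5), the function $u\mapsto p(u)u^d$ is comparable on $[0,K]$ to the increasing function $u^d(1+a)^h/(u+a)^h$. Hence $Np(s)s^d\asymp1$. For $a\le1$ and $r=r_{k+1}$, this reads
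$$aN\,\frac{r^d}{(1+r)^{d-1}}\asymp1 .$$
The fraction is comparable to $\min\{r,r^d\}$, which proves (ii).

*(iii)* Return to the original coordinates and put $H=dk(1+5^d)$. By (ii), $r_{k+1}\ge2^H$ once $aN$ is small enough. Suppose that $u=r_k/r_{k+1}$ is positive, and move $y_1,\dots,y_k$ to the origin.

The spacings of these $k$ points become $r_{k+1}$, and were at most $(1+u)r_{k+1}$. For $j>k$, every distance from $y_j$ shrinks by a factor of at most $1+u$. Moreover, $\epsilon_j$ can decrease only if $r_j<\epsilon_j$, which holds for at most $k5^d$ indices by Lemma 1(d). The change in $N\mathcal L_\beta$ is therefore at most
$$H\log(1+u)-V(r_k)\le\log\big(1+(2^H-1)u\big)-\log(1+r_{k+1}u)<0 .$$
Here we used (3) and the convexity of $(1+u)^H$ on $[0,1]$. This contradicts minimality, so $r_k=0$.

Finally, (2) gives $a\bar r-1-kh/N=(h/N)\sum_{i>k}b(r_i)$. The bound follows from $0<b(r)\le e^{-r}$ and (ii). ∎

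### C.5 Proof of Theorem 3: dimension-free transfer of the radius

No constant in this subsection depends on $d$, except where Theorem 1 is invoked at the end. In the original coordinates, put
$$E_i=V(r_i)-d\log\epsilon_i,\qquad E(Y)=\frac1n\sum_{i=1}^nE_i,\qquad m_n=\min_{Y\in(\mathbb R^d)^n}E(Y)\quad(n>k).$$
Deleting a point with the largest $E_i$ shows that $m_n$ is nondecreasing.

We have $d/M\le a\le\beta\le Md$ and $1/M\le\hat r\le M$. By Proposition 1 and Lemma 1(b), every minimizer satisfies
$$\bar r\le M,\qquad r_{k+1}\le(k+1)\bar r\le M,\qquad\bar\epsilon\le M .\tag{11}$$

**Lemma 4** (Splitting)**.** *Let $N\ge2k+2$. For every configuration, with $\mathcal D=N^{-1}\sum_i|r_i-\hat r|$,*
$$E(Y)-m_{\lfloor N/2\rfloor}\ge\frac{a^2}{200\beta}\cdot\frac{\mathcal D^2}{\hat r+\mathcal D}.$$

*Proof.* Put $n=\lfloor N/2\rfloor$. Let $I_1=\{1,\dots,n\}$, let $I_2$ be its complement, and put $\Sigma_j=\sum_{I_j}G(r_i)$.

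Since $G(r_i)$ is nondecreasing in $i$, it has constant weak sign on one half, say $I_j$. Any term of that sign in the other half is no larger in modulus than any term in $I_j$. These terms thus have total modulus at most $2|\Sigma_j|$. Using $G'\ge a$, we get
$$aN\mathcal D\le\sum_i|G(r_i)|\le5\big(|\Sigma_1|+|\Sigma_2|\big).$$

Keep only the half $I_j$, for $j=1$ or $2$, and dilate it by $e^{\theta_j}$ with $|\theta_j|\le1$. Taylor's formula and $G'\le\beta$ give
$$|I_j|\,m_n\le\sum_{I_j}\big(E_i+\theta_jG(r_i)+2\beta r_i\theta_j^2\big).$$
Take $\theta_j=-\theta\operatorname{sign}\Sigma_j$ with $0\le\theta\le1$, and add the two inequalities. Since $\bar r\le\hat r+\mathcal D$,
$$E(Y)-m_n\ge\theta a\mathcal D/5-2\beta(\hat r+\mathcal D)\theta^2 .$$
Choose $\theta=a\mathcal D/(20\beta(\hat r+\mathcal D))$. ∎

**Lemma 5** (Cost of more points)**.** *Let $n>k$ and $m_*=V(\hat r)-d\log(\sqrt2\,\hat r)$.*

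*(a) $m_n\ge m_*-Md/\sqrt n$. If $\log n\le d/8$, then also $m_n\le m_*+\sqrt{2d\log n}$.*

*(b) $-Md\le m_n\le Md+\log n$.*

*(c) $m_{2n}-m_n\le Md\,(d^{-1/4}+n^{-1/(3d)})$.*

*Proof.* (a) Take a minimizer and write $y_i=r_i\omega_i$ with $|\omega_i|=1$. Put $\zeta=n^{-1/2}$. Call $i$ *bad* if fewer than $k$ indices $j<i$ satisfy $\langle\omega_i,\omega_j\rangle\ge-\zeta$.

Greedy coloring splits the bad indices into $k$ classes, within which all inner products are below $-\zeta$. Expanding $|\sum\omega_i|^2\ge0$ bounds the size of each class by $1+1/\zeta$. So at most $2k\sqrt n$ indices are bad.

If $i$ is not bad, then $\epsilon_i^2\le2(1+\zeta)r_i^2$. Since $\hat r$ minimizes $V(r)-d\log r$, this gives $E_i\ge m_*-d\zeta/2$. Every $i>k$ satisfies $E_i\ge m_*-d$, by Lemma 1(b). Every $i\le k$ satisfies $E_i\ge-d\log(2r_{k+1})\ge-Md$, by (11). As $|m_*|\le Md$, averaging proves the lower bound.

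For the upper bound, put $\zeta=\sqrt{2\log n/d}\le1/2$. For a unit vector $u$, the cap $\{\omega:\langle\omega,u\rangle\ge\zeta\}$ has normalized measure at most $e^{-d\zeta^2/2}=1/n$ (Ball, 1997, Lemma 2.2). We can thus choose $n$ unit vectors greedily with all pairwise inner products at most $\zeta$. Placing them at radius $\hat r$ gives
$$m_n\le m_*-\tfrac d2\log(1-\zeta)\le m_*+d\zeta .$$

(b) The lower bound follows from (a). A maximal $n^{-1/d}$-separated subset of the unit ball has at least $n$ points, by volume. Any $n$ of them give $m_n\le\beta+\log n$.

(c) We compress a minimizer $Y$ into a half-space and add its negative. By averaging over directions, choose coordinates $y_i=(u_i,y_i^\perp)$ with $n^{-1}\sum_i|u_i|\le\bar r/\sqrt d$. Put $\ell=d^{-1/4}+n^{-1/(3d)}$ and define
$$F(u,y^\perp)=(\Theta(u),y^\perp),\qquad\Theta(u)=\begin{cases}\ell e^{u/\ell},&u\le0,\\ \ell+u,&u\ge0.\end{cases}$$
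Then $|Fy|\le|y|+\ell$, $\Theta(u)\ge\ell e^{-|u|/\ell}$ and $\Theta'(u)\ge e^{-|u|/\ell}$.

Integrating the last bound and using $1-e^{-x}\ge x/(1+x)$ gives
$$|\Theta(u_j)-\Theta(u_i)|\ge e^{-|u_i|/\ell}\frac{|u_j-u_i|}{1+|u_j-u_i|/\ell}.$$
The other coordinates are unchanged, so
$$|Fy_j-Fy_i|\ge e^{-|u_i|/\ell}\frac{|y_j-y_i|}{1+|y_j-y_i|/\ell}.$$
Every point of $-FY$ is at distance at least $\ell e^{-|u_i|/\ell}$ from $Fy_i$. The function $\rho\mapsto\rho/(1+\rho/\ell)$ is increasing and less than $\ell$. Hence, in the $2n$-point configuration $FY\cup(-FY)$, the points $\pm Fy_i$ have spacing at least $e^{-|u_i|/\ell}\epsilon_i/(1+\epsilon_i/\ell)$. It follows that
$$m_{2n}-m_n\le\beta\ell+\frac{d\,\bar r}{\ell\sqrt d}+\frac dn\sum_i\log(1+\epsilon_i/\ell).$$

To bound the last sum, use $\log(1+\epsilon_i/\ell)\le\ell r_i+\epsilon_ie^{-\ell r_i}/\ell$. Jensen's inequality and Lemma 1(c) with $g(r)=e^{-d\ell r}$ give
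$$\frac1n\sum_{i>k}\epsilon_ie^{-\ell r_i}\le\Big(\frac{k4^d\,d!}{n(d\ell)^d}\Big)^{1/d}\le\frac4\ell\Big(\frac kn\Big)^{1/d}.$$
For $i\le k$ we have $\epsilon_i\le M$. Altogether,
$$m_{2n}-m_n\le Md\Big(\ell+\frac1{\ell\sqrt d}+\frac{n^{-1/d}}{\ell^2}+\frac1{n\ell}\Big).$$
Each of the four terms in parentheses is at most $\ell$. ∎

**Lemma 6** (Balancing)**.** *For $N\ge k+3$, every optimal configuration satisfies $E(Y)\le m_N+Md/\sqrt N$.*

*Proof.* Take a minimizer of $E$ and put $\rho=r_{N-2}+\sqrt N$. Then $\sinh\rho\ge e^{\sqrt N}\sinh r_{N-2}\ge N\sinh r_{N-2}$. The vector
$$v=-\frac1{\sinh\rho}\sum_{i\le N-2}\frac{\sinh r_i}{r_i}\,y_i$$
therefore has norm at most $1$. As $d\ge2$, we can write $v=\omega+\omega'$ with unit vectors satisfying $|\omega-\omega'|\ge\sqrt3$.

Replace $y_{N-1}$ and $y_N$ by $\rho\omega$ and $\rho\omega'$. The result is balanced. Each new point is at distance at least $\sqrt N$ from every other point, so the $i$-th spacing is now at least $\min\{\epsilon_i,\sqrt N\}$ for every $i$. By (3) and (11), $E$ increases by at most
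$$(2\beta+d\bar\epsilon)/\sqrt N\le Md/\sqrt N .$$
By (1), the two views of any minimizer of $\Phi_\beta$ have average energy at most $m_N+Md/\sqrt N$. Each has energy at least $m_N$, and the claim follows. ∎

*Proof of Theorem 3.* For $N\ge2k+2$, put $\Delta_N=(m_N-m_{\lfloor N/2\rfloor})/d$. Since $N\le4\lfloor N/2\rfloor$, two applications of Lemma 5(c) give
$$\Delta_N\le M\big(d^{-1/4}+N^{-1/(3d)}\big).\tag{12}$$
For an optimal configuration, Lemmas 4 and 6 give
$$\frac{\mathcal D^2}{\hat r+\mathcal D}\le M\big(\Delta_N+N^{-1/2}\big).$$
The right side is bounded by (12), so $\mathcal D\le M$. Using this in the denominator, together with (4), we obtain
$$R_{N,d}^2\le M\big(\Delta_N+N^{-1/2}+d^{-2}\big).\tag{13}$$

*(i)* The second bound follows from (12) and (13). If $\log N\le d/8$, the first follows from (13) and Lemma 5(a). Otherwise it follows from $R_{N,d}\le M$.

*(ii)* Since $\lfloor N_{j+1}/2\rfloor\ge N_j$, monotonicity and Lemma 5(b) give
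$$\sum_j\Delta_{N_j}\le\frac{m_{N_J}-m_{k+1}}d\le M+\frac{\log N_J}d .$$
Also $\sum_jN_j^{-1/2}\le M$ and $J\le\log_2N_J$. Now sum (13).

*(iii)* The radial density of $q$ is proportional to $r^{d-1}e^{-V(r)}$. Integration by parts gives $\mathbb E[g(r)G(r)]=\mathbb E[rg'(r)]$ for polynomials $g$. The choice $g=1$ gives $\mathbb Er\le d/a$. The choice $g=r-\hat r$ then gives
$$\mathbb E(r-\hat r)^2\le d/a^2\le M/d .$$
By (4), the two radial laws are at $W_1$-distance at most $R_{N,d}+M/\sqrt d$.

Using (i), choose $d_0$ and $A_0$, depending only on $(\chi,k,\xi)$, so that for $d\ge d_0$ we have $M/\sqrt d\le\xi/2$, and $R_{N,d}\le\xi/2$ for all $N\ge e^{A_0d}$. For such $d$, call $N\ge2k+2$ exceptional if $R_{N,d}>\xi/2$.

Let $N_1$ be the least exceptional size, if there is one, and let $N_{j+1}$ be the least exceptional size that is at least $2N_j$. The intervals $[N_j,2N_j)$ cover all exceptional sizes. By (ii), their number $J$ satisfies $J\xi^2/4\le M(1+A_0)$. One further interval covers $k<N<2k+2$.

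For the finitely many $d<d_0$, Theorem 1(ii) and (iii) give the conclusion for all $N\ge N_0(\chi,k,\xi)$. The smaller sizes are covered by at most $1+\log_2N_0$ intervals of the required form. ∎
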